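\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\bigskip\noindent{\bf\large #1}\par\nopagebreak\medskip\noindent}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\begin{center}
{\bf\Large Uniform improvements of the Anderson-Darling and other weighted goodness-of-fit statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it Abstract}: A suitable weight makes the Kolmogorov-Smirnov statistic at least as efficient in every direction. We ask whether the integral Anderson-Darling statistic can be improved in the same way. The setting is a simple null hypothesis, mixture alternatives $t+\theta A(t)$ with $\theta\to0$, and Kallenberg's intermediate efficiency. The competitors are all weighted $L_p$ norms of the empirical process, suitably trimmed at the ends of $(0,1)$. The statistic based on $\int(\hat F_n-t)^4[t(1-t)]^{-3}dt$ turns out to be at least as efficient as the Anderson-Darling one whenever $\int|A|/[t(1-t)]\,dt<\infty$, and strictly more efficient unless $A$ is proportional to $t(1-t)$. It is the only such improvement that cannot be improved further within the class. More generally, every weighted statistic that has an optimal direction possesses exactly one maximal improvement, and we characterize those among them that are already maximal. For the quadratic statistic with the weight $[t(1-t)]^{-s}$, the maximal improvement has order $5$ if $s=0$ and order $6-2s$ if $1\le s<2$.

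\sect{1. Introduction}
Weights are put into goodness-of-fit statistics to increase their sensitivity in the tails. Usually this is paid for by a loss elsewhere, but there is a notable exception. Let $\hat F_n$ be the empirical distribution function of a sample from $(0,1)$, and put $v(t)=t(1-t)$. Borovkov and Sycheva (1968) found that $v^{-1/2}$ is an optimal weight for supremum-type tests of uniformity. \'Cmiel, Inglot and Ledwina (2019) studied the statistic
$$
{\cal E}_n=\sqrt n\sup_{\kappa\le t\le1-\kappa}\frac{|\hat F_n(t)-t|}{\sqrt{v(t)}},\qquad\kappa\to0,
$$
and proved that, under a tail condition, its intermediate efficiency with respect to the Kolmogorov-Smirnov statistic ${\cal K}_n$ is never below 1. They also considered the statistic of Anderson and Darling (1952),
$$
{\cal I}_n=\Bigl\{n\int_0^1\frac{[\hat F_n(t)-t]^2}{v(t)}\,dt\Bigr\}^{1/2},
$$
and observed in their Remark 7 that it can be almost twice as efficient as ${\cal E}_n$. So ${\cal E}_n$ supersedes ${\cal K}_n$, but not ${\cal I}_n$.

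This raises the question studied here. {\it Is there a weighted statistic that does for ${\cal I}_n$ what ${\cal E}_n$ does for ${\cal K}_n$? Which weighted statistics can be uniformly improved at all?}

Earlier comparisons of integral statistics fix the alternative or the statistic. Gregory (1980) studied weights that make a quadratic statistic optimal for a given alternative. Nikitin (1995, Chapter 6) described the alternatives at which a given statistic is locally Bahadur optimal, for instance the logistic shift for ${\cal I}_n$. Henze, Nikitin and Ebner (2009) compared $L_p$ statistics and determined the best $p$ for specific alternatives. Null limit laws of weighted $L_p$ norms are due to Cs\"org\H{o} and Horv\'ath (1988). We know of no earlier study of the order defined by comparing these statistics at all alternatives simultaneously.

No change of the weight alone improves ${\cal I}_n$ uniformly. The exponent has to change too, and the answer is
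$$
{\cal Q}_n=\sqrt n\,\Bigl\{\frac23\int_\kappa^{1-\kappa}\frac{[\hat F_n(t)-t]^4}{v(t)^3}\,dt\Bigr\}^{1/4},
\eqno(1.1)
$$
with $\kappa$ chosen as in Section 3. Along every path $t+\theta A(t)$ with $\int|A|/v<\infty$, the efficiency of ${\cal Q}_n$ with respect to ${\cal I}_n$ is at least 1, and it can be infinite. Moreover, ${\cal Q}_n$ is as efficient as the Neyman-Pearson test against contamination of the logistic law by a shifted copy, whatever the size of the shift.

This is an instance of a general structure. Among weighted statistics that have an optimal direction, the improvements of a given integral statistic form a chain indexed by the exponent. The chain ends at a critical exponent $p^*$. We characterize the statistics that are at the end of their chain. In particular, a quadratic statistic with weight measure $\mu$ and an optimal direction can be improved if and only if $\int v^{1-\delta}d\mu<\infty$ for some $\delta>0$. Finding $p^*$ amounts to proving a sharp Sobolev inequality. For the Anderson-Darling and Cram\'er-von Mises statistics the required inequalities are known. For the weights $v^{-s}$, $1<s<2$, we prove one through a curvature bound.

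Section 2 introduces the class of statistics and Section 3 gives their intermediate slopes. Section 4 contains the general results on domination. Section 5 identifies the maximal improvements of classical statistics, and Section 6 compares ${\cal Q}_n$ with its competitors. Limitations are discussed in Section 7. The proofs are in the Appendix.

\sect{2. Testing problem and weighted functionals}
We observe independent $X_1,\dots,X_n$ with values in $(0,1)$ and test the hypothesis that their distribution is the uniform one, $P_0$. Let ${\cal A}$ be the set of functions $A(t)=G(t)-t\not\equiv0$, where $G$ is a continuous distribution function on $[0,1]$. Given $A\in{\cal A}$, the alternative $P_\theta$ is the mixture with distribution function
$$
F(t)=t+\theta A(t),\qquad 0<\theta<1.
\eqno(2.1)
$$
Let $H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. We write $\langle A,B\rangle=\int A'B'$ and $\|A\|^2=\langle A,A\rangle$.

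A {\it weighted functional of order} $p\in[1,\infty]$ has the form
$$
T(f)=\Bigl(\int|f|^p\,d\mu\Bigr)^{1/p}\ \ (p<\infty),\qquad T(f)=\sup_{0<t<1}\psi(t)|f(t)|\ \ (p=\infty),
\eqno(2.2)
$$
where $\mu$ is a locally finite measure on $(0,1)$ and $\psi\ge0$ is finite and upper semicontinuous. If $\mu$ is a point mass, we regard $T$ as being of order $\infty$. Multiplying $T$ by a constant does not change the test, and we always require that
$$
\sup\{T(A):A\in H,\ \|A\|=1\}=1.
\eqno(2.3)
$$
Weights for which this supremum is infinite are dealt with in Remark 2. The functionals
$$
K(f)=2\sup|f|,\quad E(f)=\sup\frac{|f|}{\sqrt v},\quad W(f)=\pi\Bigl(\int f^2\Bigr)^{1/2},\quad I(f)=\Bigl(2\int\frac{f^2}{v}\Bigr)^{1/2}
$$
satisfy (2.3). They correspond to ${\cal K}_n$, ${\cal E}_n$, the Cram\'er-von Mises statistic ${\cal W}_n$, and ${\cal I}_n$.

We call $\phi\in H$ an {\it optimal direction} of $T$ if $T(\phi)=\|\phi\|=1$. Since $|A|\le\|A\|\sqrt v$ on $H$, weak compactness and dominated convergence show that a functional of finite order has an optimal direction whenever $\int v^{p/2}d\mu<\infty$. This condition says that $T(B)$ has a finite $p$th moment for a Brownian bridge $B$.

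\sect{3. Moderate deviations and intermediate slopes of trimmed statistics}
For $\kappa\in(0,1/4]$ put $T^\kappa(f)=T(f{\bf 1}_{[\kappa,1-\kappa]})$ and
$$
{\cal T}_n=\sqrt n\,T^\kappa(\hat F_n(t)-t).
$$
The test rejects when ${\cal T}_n$ exceeds its exact critical value at level $\alpha$. Set $\ell=\log(1/\alpha)$ and $L=\log(1/\kappa)$. We consider sequences of triples $(n,\alpha,\kappa)$ such that
$$
\kappa\to0,\qquad\frac{n\kappa}{\ell}\to\infty,\qquad\liminf\frac{n\kappa}{\log^2n}>0,\qquad L^{2/p}\log L=o(\ell).
\eqno(3.1)
$$
A trimming rule $\kappa=\kappa(n,\alpha)$ is {\it proper} if (3.1) holds whenever $\ell\to\infty$ and $\ell/n\to0$. The rule
$$
\kappa=\min\bigl\{1/4,\ \max\{1/\ell,\ (\ell/n)^{9/10}\}\bigr\}
\eqno(3.2)
$$
is proper for every $p$. For $p>2$ one may replace $1/\ell$ by $\alpha$ in (3.2). Let $N_T=N_T(\alpha,\beta,\theta)$ be the least sample size from which on the power at $P_\theta$ is at least $\beta$.

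\head{Theorem 1.} {\it Let $T$ be a weighted functional and $A\in{\cal A}$.

{\rm(i)} Under (3.1), $\;-\ell^{-1}\log P_0^n({\cal T}_n>y\sqrt{2\ell})\to y^2$ for every $y>0$.

{\rm(ii)} Assume (3.1) and $\theta\to0$. The power at $P_\theta$ tends to 1 if $\liminf n\theta^2/(2\ell)>T(A)^{-2}$, and to 0 if $\limsup n\theta^2T(A)^2/(2\ell)<1$.

{\rm(iii)} For a proper trimming rule and any $\beta\in(0,1)$,
$$
\frac{\theta^2N_T}{2\log(1/\alpha)}\to\frac1{T(A)^2}\in[0,\infty]\qquad\mbox{as }\alpha\to0\mbox{ and }\theta\to0.
$$
The same conclusions hold without trimming, with (3.1) replaced by $\ell\to\infty$ and $\ell/n\to0$, for $K$ and $W$, and also for $I$ if $\int|A|/v<\infty$.}

\medskip
Thus the intermediate slope is $n\theta^2T(A)^2/2$, and
$$
e_{TT'}(A)=\lim\frac{N_{T'}}{N_T}=\frac{T(A)^2}{T'(A)^2},
\eqno(3.3)
$$
unless the ratio is $0/0$ or $\infty/\infty$. This is the intermediate efficiency of Kallenberg (1983), taken along the path (2.1) as in Inglot, Ledwina and \'Cmiel (2019). For $A\in H$ the slope of the Neyman-Pearson test is $n\theta^2\|A\|^2/2$; see Inglot (2019). So optimal directions are the directions of full efficiency. Theorem 1 serves here as a tool, and its proof uses the strong approximation method of Inglot and Ledwina (1990, 1993).

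\head{Remark 1.} The condition $\int|A|/v<\infty$ follows from assumption (6.3) of \'Cmiel et al. (2019), under which they found the slope of ${\cal I}_n$. Trimming cannot be dropped from (1.1). With $\kappa=0$ one has ${\cal Q}_n^4\ge c(nX_{(1)})^{-2}$ on $\{X_{(1)}\le1/(4n)\}$, where $X_{(1)}$ is the smallest observation and $c>0$. The null tail is then at least polynomial.

\head{Remark 2.} Suppose that the supremum in (2.3) is infinite. Divide $T^\kappa$ by the corresponding supremum for $T^\kappa$. The resulting functionals satisfy (2.3) and tend to 0 on $C_c^\infty(0,1)$, hence on $H$. The proof of Theorem 1 applies to them and shows that, under (3.1), the power tends to 0 for $A\in H\cap{\cal A}$ whenever $n\theta^2/\ell$ is bounded. Such weights therefore have efficiency 0 in all these directions.

\sect{4. The weighted statistics that dominate a given one}
In view of (3.3), we say that $T'$ {\it dominates} $T$ if $T'(A)\ge T(A)$ for all $A\in{\cal A}$. Functionals that agree on ${\cal A}$ are identified. A weighted functional is {\it maximal} if no other weighted functional, of any order, dominates it.

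Let ${\cal C}$ be the set of concave $\phi\in H$ with $\|\phi\|=1$. It contains the {\it tents}
$$
\Delta_s(t)=\frac{\min(s,t)-st}{\sqrt{v(s)}},\qquad0<s<1.
$$
For $\phi\in{\cal C}$, the measure $\nu=-\phi\,\phi''$ is a probability measure on $(0,1)$. It is a point mass exactly when $\phi$ is a tent. Define
$$
T_{\phi,q}(A)=\Bigl(\int\Bigl|\frac A\phi\Bigr|^qd\nu\Bigr)^{1/q},\qquad
p^*(\phi)=\sup\{q\ge1:\ T_{\phi,q}(A)\le\|A\|\mbox{ for all }A\in H\},
$$
$$
\Lambda(\phi)=\inf\{\|A\|^2/T_{\phi,2}(A)^2:\ A\in H,\ A\ne0,\ \langle A,\phi\rangle=0\}.
$$
When $T_{\phi,2}(B)^2$ is a weighted sum of $\chi^2_1$ variables, $\Lambda(\phi)$ is the ratio of the two largest weights.

\head{Theorem 2.} {\it
{\rm(i)} If $T$ has finite order $p$ and an optimal direction, then this direction is $\pm\phi$ for some $\phi\in{\cal C}$ which is not a tent, and $T=T_{\phi,p}$.

{\rm(ii)} Let $\phi\in{\cal C}$ not be a tent. Then $2\le p^*(\phi)\le1+\Lambda(\phi)<\infty$. The weighted functionals having the optimal direction $\phi$ are exactly $T_{\phi,p}$, $1\le p\le p^*(\phi)$, and they are distinct. Those dominating $T_{\phi,p}$ are exactly $T_{\phi,q}$, $p\le q\le p^*(\phi)$.

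{\rm(iii)} $E$ is maximal and dominates all functionals of order $\infty$. If $T$ has order $\infty$ and an optimal direction, then every functional dominating $T$ has order $\infty$.

Consequently, a weighted functional that has an optimal direction is dominated by exactly one maximal functional. This is $T_{\phi,p^*(\phi)}$ if its order is finite, and $E$ otherwise.}

\medskip
In particular, no functional of order $p<2$ with an optimal direction is maximal. The next result settles the remaining finite orders.

\head{Theorem 3.} {\it Let $T$ have order $p\in[2,\infty)$, weight $\mu$, and an optimal direction $\phi\in{\cal C}$. Then $T$ fails to be maximal if and only if all three of the following conditions hold:

{\rm(a)} $\phi$ and $-\phi$ are the only optimal directions of $T$;

{\rm(b)} $p<1+\Lambda(\phi)$;

{\rm(c)} $\int v^{p/2-\delta}d\mu<\infty$ for some $\delta>0$.

\noindent For $p=2$, condition {\rm(c)} implies {\rm(a)} and {\rm(b)}.}

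\head{Remark 3.} A quadratic statistic has a finite limiting null mean when $\int v\,d\mu<\infty$. By Theorem 3, any polynomial margin in this condition makes the statistic improvable. Maximal quadratic functionals do exist. Take $\phi=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Then $\phi''=-1/\phi$, so $T_{\phi,2}$ has the weight $\phi^{-2}$ of de Wet and Venter (1972). This weight is of order $1/(v^2\log(1/v))$. Hence (c) fails and $p^*(\phi)=2$.

\sect{5. Maximal improvements of the Anderson-Darling, Cram\'er-von Mises and related statistics}
The optimal direction of $I$ is $\phi=\sqrt3\,v$, and for it
$$
T_{\phi,q}(A)=I_q(A)=\Bigl(6\cdot3^{-q/2}\int\frac{|A|^q}{v^{q-1}}\Bigr)^{1/q}.
$$
Here $I_1$ is a multiple of the $L_1$ distance, $I_2=I$, and $Q=I_4$ is the functional appearing in (1.1).

\head{Theorem 4.} {\it The weighted functionals that dominate $I$ are exactly $I_q$, $2\le q\le4$, and $Q$ is the only maximal one among them. With a proper trimming rule for ${\cal Q}_n$, and for every $A\in{\cal A}$ with $\int|A|/v<\infty$, the efficiency of ${\cal Q}_n$ with respect to ${\cal I}_n$ is
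$$
e_{QI}(A)=\frac{\bigl(\frac16\int A^4/v^3\bigr)^{1/2}}{\int A^2/v}\ \ge\ 1.
\eqno(5.1)
$$
Equality holds only if $A$ is a multiple of $v$. The optimal directions of $Q$ are exactly the normalized multiples of}
$$
\frac{t(1-t)}{1-t+\zeta t},\qquad\zeta>0.
\eqno(5.2)
$$

\head{Remark 4.} For $A\in H\cap{\cal A}$ not proportional to $v$, the efficiency of $I_q$ increases strictly with $q\in[1,4]$. For $q>4$ the supremum in (2.3) is infinite, by (A.2) below, and the efficiency drops to 0 in the sense of Remark 2. The proof of Theorem 4 also shows that the weight $v^{-1-p/2}$ yields a maximal functional of order $p$ for each $p\in(2,\infty)$.

\medskip
Now consider the power weights. For $s<2$, choose $\lambda_s$ so that $(\lambda_s\int A^2v^{-s})^{1/2}$ satisfies (2.3). By Theorem 3 this functional is not maximal, and it has a unique optimal direction $\phi_s\in{\cal C}$, which solves $\phi_s''=-\lambda_sv^{-s}\phi_s$.

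\head{Theorem 5.} {\it
{\rm(i)} $p^*(\phi_0)=5$. The maximal improvement of the Cram\'er-von Mises functional is a multiple of
$$
\Bigl(\int_0^1\frac{|A(t)|^5}{\sin^3\pi t}\,dt\Bigr)^{1/5}.
$$

{\rm(ii)} For $1\le s<2$ one has $p^*(\phi_s)=6-2s$. The maximal improvement is}
$$
\Bigl(\lambda_s\int|A|^{6-2s}\,\phi_s^{2s-4}\,v^{-s}\Bigr)^{1/(6-2s)}.
$$

\head{Remark 5.} Let $f_0$ be a log-concave density with finite Fisher information and distribution function $F_0$. The tangent direction $f_0\circ F_0^{-1}$ of its location family is then concave and belongs to $H$. By Theorem 2, exactly one maximal functional is optimal in this direction. Its order is 2 for the normal family, 4 for the logistic, 5 for the hyperbolic secant, and $\infty$ for the Laplace family.

\sect{6. Efficiencies of ${\cal Q}_n$ with respect to other classical statistics}
The statistic ${\cal Q}_n$ was singled out by comparison with ${\cal I}_n$ alone, but it also has guarantees against the other classical statistics.

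\head{Proposition 1.} {\it
{\rm(i)} For every $A\in{\cal A}$, $\;e_{QW}(A)\ge\pi^{-2}\sqrt{280/3}>0.978$.

{\rm(ii)} If $A\in{\cal A}$ is concave or convex, then
$$
Q(A)^2\ge\sqrt{2/3}\,E(A)^2\ge\sqrt{2/3}\,K(A)^2.
$$

\noindent The constants in {\rm(i)} and {\rm(ii)} are attained.

{\rm(iii)} No weighted functional dominates both $I$ and $K$, or both $I$ and $W$.}

\medskip
Part (ii) covers all alternatives with a monotone likelihood ratio, and $\sqrt{2/3}>0.816$. The functional $I$ has no such guarantee relative to $E$, since $I(\Delta_s)\to0$ as $s\to0$, while $E(\Delta_s)=1$.

\head{Example 1.} Let the logistic null distribution $F_0(x)$ be contaminated by $F_0(x+m)$. This is the logistic counterpart of the model $\mathbb M_3$ of \'Cmiel et al. (2019). With $\zeta=e^m$, the direction $A$ is $\zeta-1$ times the function (5.2), and $\|A\|^2=(\zeta-1)^2/(3\zeta)$. Direct integration gives the following efficiencies $T(A)^2/\|A\|^2$ with respect to the Neyman-Pearson test.
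\begin{center}
\begin{tabular}{c|c|cccc}
 & formula & $m=1$ & $m=2$ & $m=4$ & $m=6$\\ \hline
${\cal Q}_n$ & $1$ & 1 & 1 & 1 & 1\\
${\cal I}_n$ & $6\zeta[(\zeta+1)m-2(\zeta-1)]/(\zeta-1)^3$ & 0.906 & 0.680 & 0.245 & 0.060\\
${\cal E}_n$ & $3/4$ & 0.750 & 0.750 & 0.750 & 0.750\\
${\cal K}_n$ & $12\zeta/(1+\sqrt\zeta)^4$ & 0.663 & 0.464 & 0.132 & 0.024
\end{tabular}
\end{center}

\head{Example 2.} For the Lehmann alternative $A(t)=\sqrt t-t$ we have $E(A)=1$, $\int|A|/v<\infty$ and $Q(A)=\infty$. Hence $e_{QI}(A)=e_{QE}(A)=\infty$.

\sect{7. Discussion}
Maximality refers to the class (2.2). Outside it, improvements are easy to obtain by taking the maximum of two normalized statistics, and data-driven smooth tests attain full efficiency for wide classes of alternatives; see Inglot and Ledwina (1996). Within the class, the results show that the pair $({\cal K}_n,{\cal E}_n)$ is not exceptional, and they name the counterpart of ${\cal E}_n$ for each statistic that has an optimal direction.

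All comparisons are asymptotic, with $\alpha\to0$ and $\theta\to0$. We make no claim about power at a fixed level, and the rule (3.2) has not been tuned for finite samples. Two questions remain open. We have not classified functionals of finite order without an optimal direction. Also, for $0<s<1$ we prove only that $2<p^*(\phi_s)\le1+\Lambda(\phi_s)$. The upper bound is attained at $s=0$ and $s=1$, and it may be attained in between.

\sect{Appendix: Proofs}
The letter $C$ denotes positive constants that may change from line to line.

\head{A.1. Auxiliary facts}

\medskip\noindent
Put $x(t)=\log(t/(1-t))$, so that $dx=dt/v$ and $e^{-|x|}/4\le v\le e^{-|x|}$. For $A\in H$,
$$
\Delta_s(t)=\sqrt{v(t)}\,e^{-|x(t)-x(s)|/2},\qquad\langle A,\Delta_s\rangle=A(s)/\sqrt{v(s)},\qquad\|\Delta_s\|=1.
\eqno(A.1)
$$
Hence $|A|\le\|A\|\sqrt v$, and weak convergence in $H$ implies pointwise convergence. As $C_c^\infty(0,1)$ is dense in $H$, also $A/\sqrt v\to0$ at both ends.

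Let $S_j=\{t:j\le x(t)<j+1\}$, $j\in\mathbb Z$. For $s\in S_j$ we have $\sqrt v\,{\bf 1}_{S_j}\le\sqrt e\,\Delta_s$. So (2.3) implies
$$
T(\sqrt v\,{\bf 1}_{S_j})\le\sqrt e.
\eqno(A.2)
$$
Summing over the blocks that meet $[\kappa,1-\kappa]$ gives
$$
T^\kappa(\sqrt v)\le CL^{1/p},\qquad T^\kappa(1)\le C\kappa^{-1/2}.
\eqno(A.3)
$$

For $\phi\in{\cal C}$ and $A\in H$,
$$
\langle A,\phi\rangle=\int(A/\phi)\,d\nu.
\eqno(A.4)
$$
For compactly supported $A$ this is integration by parts. For $A\ge0$, approximate by $(A-\epsilon)_+$ and use monotone convergence. The general case follows by linearity. Taking $A=\phi$ shows that $\nu$ has mass 1. Applying (A.4) to $A^2/\phi$ gives Picone's identity: for $A\in C_c^\infty(0,1)$ and $g=A/\phi$,
$$
\|A\|^2=\int g^2d\nu+\int\phi^2g'^2\,dt.
\eqno(A.5)
$$
By Fatou's lemma, an inequality $T_{\phi,q}(A)\le\|A\|$ extends from $C_c^\infty(0,1)$ to $H$.

\head{A.2. Proof of Theorem 1}

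\medskip\noindent
(i) Let $u_n$ be the uniform empirical process. By Koml\'os, Major and Tusn\'ady (1975), it can be coupled with a Brownian bridge $B$ so that
$$
Pr\bigl(\sup|u_n-B|>(C\log n+r)/\sqrt n\bigr)\le Ce^{-r/C},\qquad r>0.
\eqno(A.6)
$$
Take $r=M\ell$ with $M$ fixed. By (A.3) and (3.1), outside an event of probability at most $Ce^{-M\ell/C}$,
$$
T^\kappa(u_n-B)\le C(\log n+M\ell)/\sqrt{n\kappa}=o(\sqrt\ell).
$$
Since $M$ is arbitrary, it suffices to prove (i) with $T^\kappa(B)$ in place of ${\cal T}_n$.

In the variable $x$, the process $B/\sqrt v$ is a stationary Ornstein-Uhlenbeck process. Therefore $Z=\sup_{[\kappa/2,1-\kappa/2]}|B|/\sqrt v$ has mean at most $C\sqrt{\log L}$. By (A.3) and (3.1), the mean of $T^\kappa(B)$ is at most $CL^{1/p}\sqrt{\log L}=o(\sqrt\ell)$. The unit ball of $H$ is the Cameron-Martin ball of $B$, and $T^\kappa\le1$ on it. By Borell's inequality (see Adler, 1990), $T^\kappa(B)$ exceeds its mean by $r$ with probability at most $2e^{-r^2/2}$. This gives the upper bound for the probability.

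For the lower bound, fix $\epsilon>0$. Since $\kappa\to0$, eventually $T^\kappa(A_0)\ge1-\epsilon$ for some $A_0$ with $\|A_0\|=1$. By the Hahn-Banach theorem, there is a linear functional on $C[0,1]$ that is bounded by $T^\kappa$ and agrees with it at $A_0$. Its value at $B$ is centered normal with variance at least $(1-\epsilon)^2$. This proves (i).

(ii) By (i), the critical value is $(1+o(1))\sqrt{2\ell}$. Under $P_\theta$, the process $\sqrt n(\hat F_n-t)$ is distributed as $u_n\circ F+\sqrt n\,\theta A$. For fixed $\delta>0$ and $\kappa<\delta$,
$$
{\cal T}_n\ge\sqrt n\,\theta\,T^\delta(A)-T^\delta(1)\sup|u_n|.
$$
The last term is bounded in probability, and $T^\delta(A)\uparrow T(A)$ as $\delta\downarrow0$. This proves the first assertion.

For the second, let $Y=\sup_{[\kappa/2,1-\kappa/2]}|u_n|/\sqrt v$. By (A.6) and the bound for $Z$, we have $Y=O_P(\sqrt{\log L})$. If $\theta\le1/2$, then $F$ maps $[\kappa,1-\kappa]$ into $[\kappa/2,1-\kappa/2]$. Also $v\circ F\le v+\theta|A|$. So on $[\kappa,1-\kappa]$, for any $\epsilon>0$,
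$$
|u_n\circ F|\le Y\sqrt v+Y\sqrt{\theta|A|}\le Y\sqrt v+\epsilon\sqrt n\,\theta|A|+\frac{Y^2}{4\epsilon\sqrt n}.
$$
By (A.3),
$$
{\cal T}_n\le(1+\epsilon)\sqrt n\,\theta\,T(A)+CYL^{1/p}+\frac{CY^2}{\epsilon\sqrt{n\kappa}}.
$$
The last two terms are $o_P(\sqrt\ell)$ by (3.1), and (ii) follows.

(iii) Let $\tau>T(A)^{-2}$. Along any sequence with $n\ge2\tau\ell/\theta^2$ we have $\ell/n\to0$, so the power tends to 1 by (ii). Hence eventually $N_T\le\lceil2\tau\ell/\theta^2\rceil$. If $0<\tau<T(A)^{-2}$, the power at $n=\lfloor2\tau\ell/\theta^2\rfloor$ tends to 0, so eventually $N_T>n$.

For the untrimmed statistics, (i) is known. See Inglot and Ledwina (1990) for $K$ and $W$, and Inglot and Ledwina (1993) or Lemma 5 of \'Cmiel et al. (2019) for $I$. Parts (ii) and (iii) then follow from the triangle inequality, because $T(u_n\circ F)=O_P(1)$. This is clear for $K$ and $W$, while the mean of $I(u_n\circ F)^2$ is at most $2+2\theta\int|A|/v$.\hfill$\Box$

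\head{A.3. Proof of Theorem 2}

\medskip\noindent
The set ${\cal A}$ contains a nonzero multiple of each nonzero function in $C_c^\infty(0,1)$, and weighted functionals are continuous on $H$. So if $T'$ dominates $T$, then $T'\ge T$ on $H$. By (2.3), {\it every optimal direction of $T$ is then an optimal direction of $T'$}.

(i) If $\phi$ is optimal, so is $|\phi|$. Assume first that $\phi\ge0$. Consider the linear functional $A\mapsto\int A\phi^{p-1}d\mu$, with $\phi^0=1$. By H\"older's inequality it is bounded by $T(A)\le\|A\|$, and it equals 1 at $\phi$. Therefore it coincides with $\langle A,\phi\rangle$, that is,
$$
-\phi''=\phi^{p-1}\mu.
\eqno(A.7)
$$
Thus $\phi$ is concave and positive on $(0,1)$. Applied to $|\phi|$, this shows that no optimal direction changes sign. By (A.7), $\nu=\phi^p\mu$ and $T=T_{\phi,p}$. As $\mu$ is not a point mass, $\phi$ is not a tent.

(iii) Let $T$ have order $\infty$. Then $\psi(s)\sqrt{v(s)}\le T(\Delta_s)\le1$, so $T\le E$. If $\phi$ is optimal for $T$, then $E(\phi)=1$. The supremum defining $E(\phi)$ is attained at some $s\in(0,1)$, and (A.1) gives $\phi=\pm\Delta_s$. By (i), a functional with this optimal direction has order $\infty$. This proves the second assertion. Applying it to $T=E$ shows that $E$ is maximal.

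(ii) The quantity $T_{\phi,q}(A)$ is nondecreasing and left-continuous in $q$, and $T_{\phi,q}(\phi)=1$. So $T_{\phi,q}$, $q<\infty$, satisfies (2.3) exactly when $q\le p^*(\phi)$. By (A.5), $p^*(\phi)\ge2$.

Since $\nu$ is not a point mass, there is $A\in C_c^\infty(0,1)$ such that $|A|/\phi$ is not constant $\nu$-a.e. For this $A$, the value $T_{\phi,q}(A)$ is strictly increasing in $q$. Subtracting from $A$ its projection on $\phi$ shows that $\Lambda(\phi)<\infty$.

Let $q\in[2,p^*(\phi)]$ be finite, $\langle A,\phi\rangle=0$, and $g=A/\phi$. Then $g\in L_q(\nu)$, and $\int g\,d\nu=0$ by (A.4). As $\epsilon\to0$,
$$
1+(q-1)\epsilon^2\int g^2d\nu+o(\epsilon^2)=T_{\phi,q}(\phi+\epsilon A)^2\le1+\epsilon^2\|A\|^2.
$$
Hence $q\le1+\Lambda(\phi)$.

By (i) and the proof of (iii), a functional with the optimal direction $\phi$ is one of the $T_{\phi,q}$. In particular, so is every functional dominating $T_{\phi,p}$. Strict monotonicity in $q$ gives the remaining assertions.\hfill$\Box$

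\head{A.4. Proof of Theorem 3}

\medskip\noindent
By Theorem 2, $T$ fails to be maximal if and only if $p<p^*=p^*(\phi)$.

{\it Necessity.} Let $p<q\le p^*$. Then (b) follows from Theorem 2(ii). If $\tilde\phi\in{\cal C}$ is optimal for $T$, then $1=T_{\phi,p}(\tilde\phi)\le T_{\phi,q}(\tilde\phi)\le1$. This forces $\tilde\phi=\phi$ $\nu$-a.e. By (A.4), $\langle\tilde\phi,\phi\rangle=1$, so $\tilde\phi=\phi$. This is (a).

To get (c), put $u=\phi/\sqrt v\le1$ and $\rho=u^{-q}\nu$. Applying (A.2) to $T_{\phi,q}$ gives $\rho(S_j)\le e^{q/2}$. By (A.1) and (A.4),
$$
u(t)=\int e^{-|x(t)-x(s)|/2}\,u(s)^{q-1}\rho(ds).
$$
Let $M_k=\sup_tu(t)\exp\{\min(|x(t)|,k)/4\}$, which is finite. Note that $\int e^{-|x(t)-x(s)|/4}\rho(ds)\le C$ uniformly in $t$. Splitting the integral at $|x(s)|=R$, we obtain
$$
M_k\le Ce^{R/4}+CM_k\sup_{|x(s)|>R}u(s)^{q-2}.
$$
Since $q>2$ and $u\to0$ at both ends, we can fix $R$ so that the last term is at most $M_k/2$. Then $M_k$ is bounded in $k$, which means that $u\le Cv^{1/4}$. Consequently, for $0<\delta<(q-p)/4$,
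$$
\int v^{p/2-\delta}d\mu=\int u^{q-p}v^{-\delta}d\rho<\infty.
$$

{\it Sufficiency.} We combine compactness with a second order expansion, in the manner of Bianchi and Egnell (1991). Put $q_0=p+2\delta$ and $U=\sqrt v/\phi$. Concavity gives $\phi\ge v/C$, so by (c)
$$
\int U^{q_0}d\nu=\int v^{q_0/2}\phi^{p-q_0}d\mu\le C\int v^{p/2-\delta}d\mu<\infty.
$$
Moreover, $|A/\phi|\le\|A\|\,U$ for $A\in H$.

Suppose that $p^*=p$. Then there are $q_k\downarrow p$, $q_k\le q_0$, and $A_k$ with $\|A_k\|=1<T_{\phi,q_k}(A_k)$. Pass to a subsequence converging weakly to some $A$. Dominated convergence gives $T(A)\ge1$, while $\|A\|\le1$. By (a), $A=\pm\phi$. We may assume $A=\phi$, and the convergence is strong because the norms converge.

Write $A_k=c_k(\phi+B_k)$, where $\langle B_k,\phi\rangle=0$ and $0<\epsilon_k=\|B_k\|\to0$. Put $g_k=B_k/\phi$. Then
$$
\int g_k\,d\nu=0,\qquad\int g_k^2\,d\nu\le\epsilon_k^2/\Lambda(\phi),\qquad|g_k|\le\epsilon_kU.
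$$
For $q\ge2$, Taylor's formula gives $|1+g|^q\le1+qg+\frac12q(q-1)g^2(1+|g|)^{q-2}$. By dominated convergence, $\int U^2\{(1+\epsilon_kU)^{q_0-2}-1\}d\nu\to0$. Using $(1+y)^{2/q}\le1+2y/q$ for $y\ge0$, we get
$$
1+\epsilon_k^2<T_{\phi,q_k}(\phi+B_k)^2\le1+(q_k-1)\bigl(1/\Lambda(\phi)+o(1)\bigr)\epsilon_k^2.
$$
This contradicts (b).

{\it The case $p=2$.} Under (c), the same compactness argument shows that the infimum defining $\Lambda(\phi)$ is attained. If $\Lambda(\phi)=1$, a normalized minimizer is an optimal direction orthogonal to $\phi$. This is impossible by (A.4), since optimal directions have no zeros in $(0,1)$. So (b) holds. If $\langle B,\phi\rangle=0$, then $T(c\phi+B)^2\le c^2+\|B\|^2/\Lambda(\phi)$, and (a) follows.\hfill$\Box$

\head{A.5. Proofs of Theorem 4 and Proposition 1}

\medskip\noindent
We use the inequality of Bliss (1930). Let $p>2$ and $\gamma=p/2-1$. Among absolutely continuous functions $y$ on $[0,\infty)$ with $y(0)=0$ and $0<\int y'^2<\infty$, the ratio
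$$
\int_0^\infty|y(r)|^pr^{-1-p/2}dr\Big/\Bigl(\int_0^\infty y'(r)^2dr\Bigr)^{p/2}
$$
is maximized exactly by the multiples of $r(1+\zeta r^\gamma)^{-1/\gamma}$, $\zeta>0$.

For $A\in H$, put $r=t/(1-t)$ and $y(r)=A(t)/(1-t)$. Then
$$
\int y'^2dr=\int\Bigl\{A'^2+\Bigl(\frac{A^2}{1-t}\Bigr)'\Bigr\}dt=\|A\|^2,\qquad
\int|y|^pr^{-1-p/2}dr=\int|A|^pv^{-1-p/2}dt.
$$
So the weight $v^{-1-p/2}$ can be normalized, and its optimal directions are the normalized multiples of $v\,[(1-t)^\gamma+\zeta t^\gamma]^{-1/\gamma}$. Condition (a) of Theorem 3 fails, so the functional is maximal.

For $p=4$ these directions are (5.2), and $\zeta=1$ gives $\sqrt3\,v$. By Theorem 2(i), the functional is $I_4=Q$, and $p^*(\sqrt3\,v)=4$. Theorem 2(ii) now describes the functionals dominating $I$. Formula (5.1) follows from Theorem 1. The inequality in (5.1), with its equality case, is the Cauchy-Schwarz inequality for $A^2v^{-3/2}$ and $v^{1/2}$. This proves Theorem 4.

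For Proposition 1(i), use $(\int A^2)^2\le\int A^4v^{-3}\cdot\int v^3$ and $\int v^3=1/140$. Equality holds for multiples of $v^{3/2}$.

For (ii), $|A|$ is concave, so $|A|\ge|A(s)|v(s)^{-1/2}\Delta_s$ for each $s$. By (A.1), $\int\Delta_s^4v^{-3}dt=\int e^{-2|x|}dx=1$. Hence $Q(A)^2\ge\sqrt{2/3}\,A(s)^2/v(s)$. Also $E\ge K$, since $v\le1/4$. Both inequalities are equalities for multiples of $\Delta_{1/2}$.

For (iii), a functional dominating $I$ is dominated by $Q$, so its optimal directions are among (5.2). Neither $\Delta_{1/2}$, which is optimal for $K$, nor $\sin\pi t$, which is optimal for $W$ after normalization, has this form.\hfill$\Box$

\head{A.6. Proof of Theorem 5}

\medskip\noindent
For real $d>2$, let $\sigma_d(dr)=c_d\sin^{d-1}r\,dr$ be a probability measure on $(0,\pi)$. The ultraspherical Sobolev inequality (Bentaleb, 1993; Dolbeault and Zhang, 2022, Theorem 1) states that for $2\le q\le2d/(d-2)$ and smooth compactly supported $g$,
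$$
\Bigl(\int|g|^qd\sigma_d\Bigr)^{2/q}\le\int g^2d\sigma_d+\frac{q-2}{d}\int g'^2d\sigma_d.
\eqno(A.8)
$$
The next lemma is a one-dimensional form of the Sobolev inequality under a curvature-dimension condition; cf. Bakry, Gentil and Ledoux (2014, Section 6.8). We derive it by comparing isoperimetric profiles, an idea used by Ilias (1983).

\head{Lemma A.1.} {\it Let $\phi\in{\cal C}$ be such that $V=-\phi''/\phi$ is smooth and positive on $(0,1)$. Put $z=V^{-1/2}\{2\phi'/\phi+V'/(2V)\}$. Suppose that, for some $d>2$ and $\omega>0$,
$$
V^{-1/2}z'+\frac{z^2}{d-1}+(d-1)\omega^2\le0\quad\mbox{on }(0,1).
\eqno(A.9)
$$
Then $p^*(\phi)\ge\min\{2d/(d-2),\ 2+d\omega^2\}$.}

\medskip\noindent
{\it Proof.} Use the variable $a=\nu((0,t])\in(0,1)$, and denote derivatives in $a$ by dots. Put $h(a)=\phi^2\sqrt V$. Since $da=\phi^2V\,dt$, we have $\dot h=z$, and (A.9) becomes
$$
h\ddot h+\dot h^2/(d-1)+(d-1)\omega^2\le0.
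$$
Define $r$ by $a=\sigma_d((0,r])$, and put $h_0(a)=\omega c_d\sin^{d-1}r$. Then $h_0$ satisfies the same relation with equality and vanishes at both ends.

If $h_0-h$ were positive somewhere, it would have a positive interior maximum. At that point $\dot h=\dot h_0$ and $0<h<h_0$, so the two relations give $\ddot h<\ddot h_0$. This is impossible at a maximum of $h_0-h$. Hence $h\ge h_0$.

For $A\in C_c^\infty(0,1)$ and $g=A/\phi$, it follows that
$$
\int\phi^2g'^2dt=\int h^2\dot g^2da\ge\int h_0^2\dot g^2da=\omega^2\int\Bigl(\frac{dg}{dr}\Bigr)^2d\sigma_d.
$$
The map $t\mapsto r$ carries $\nu$ to $\sigma_d$. So (A.5) and (A.8) complete the proof.\hfill$\Box$

\head{Proof of (i).} Here $\phi$ is a multiple of $\sin\pi t$, $V=\pi^2$ and $z=2\cot\pi t$. Condition (A.9) holds with equality for $d=3$ and $\omega=1$, so $p^*\ge5$. The function $\sin2\pi t$ shows that $\Lambda\le4$, so $p^*\le5$.

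\head{Proof of (ii).} The case $s=1$ is contained in Theorem 4. Let $\eta=2-s\in(0,1)$, and write $\phi=\phi_s$ and $\lambda=\lambda_s$. Then $V=\lambda v^{\eta-2}$. By uniqueness, $\phi$ is symmetric about $1/2$.

{\it Step 1. The upper bound.} We have $\phi(t)=\int(\min(r,t)-rt)V(r)\phi(r)\,dr$. Suppose that $\phi\le Cv^\gamma$ with $0<\gamma<1$. Then this formula gives $\phi\le Cv$ if $\gamma+\eta>1$, and $\phi\le Cv^{\gamma+\eta/2}$ otherwise. Starting from $\gamma=1/2$, we reach $\phi\le Cv$ in finitely many steps. In particular, $0<\phi'(0+)<\infty$. For $2\le q\le p^*$, (A.2) now yields
$$
C\ge\int_{S_j}v^{q/2}\phi^{2-q}V\,dt\ge C^{-1}e^{-|j|(1+\eta-q/2)}\qquad\mbox{for all }j.
$$
So $p^*\le2+2\eta=6-2s$.

{\it Step 2. Reduction of the lower bound.} We shall verify (A.9) with
$$
d=2+2/\eta,\qquad\omega^2=\eta^2/(1+\eta).
$$
For these values both terms of the minimum in Lemma A.1 equal $2+2\eta$. By symmetry and continuity, it suffices to consider $0<t<1/2$. There we use $v\in(0,1/4)$ as the variable and put
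$$
D=v\frac d{dv},\qquad\xi=v'^2=1-4v,\qquad P=\lambda v^\eta,\qquad y=1-\frac{v\phi'}{v'\phi},
$$
$$
b=\frac{2+\eta}4,\qquad k=\frac{2(2-\eta^2)}{(1+\eta)(2-\eta)}.
$$
The equation $\phi''=-V\phi$ takes the form
$$
\xi\,Dy=P-(1-y)(2v+\xi y).
\eqno(A.10)
$$
Further, $z=2v'(b-y)/\sqrt P$, so
$$
PV^{-1/2}z'=-4v(b-y)-2\xi\,Dy-\eta\xi(b-y),\qquad\frac{Pz^2}{d-1}=\frac{\eta\xi(b-y)^2}b.
$$
Substituting (A.10), we find that the left side of (A.9) equals $-2(1-b)R/P$, where
$$
R=kP-2v-\xi(2y-y^2/b).
$$
It remains to show that $R>0$ on $(0,1/4)$.

{\it Step 3. The bounds $0\le y\le b$.} For $\gamma>0$ let
$$
\Omega=\phi'v^\gamma-\phi\,(v^\gamma)'=\phi v^{\gamma-1}v'(1-\gamma-y).
$$
This function vanishes at $t=0+$ and at $t=1/2$, and
$$
\Omega'=\phi v^{\gamma-2}\{\gamma(1-\gamma)\xi+2\gamma v-P\}.
$$
For $\gamma=1$ the expression in braces is $v(2-\lambda v^{\eta-1})$. Its sign can only change from negative to positive, so $\Omega\le0$ and $y\ge0$. For $\gamma=1-b<1/2$ the expression in braces decreases in $v$, so $\Omega\ge0$ and $y\le b$.

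{\it Step 4. Positivity of $R$.} Direct calculation gives
$$
\varrho:=1+\eta-\frac2k=\frac{\eta(1-\eta^2)}{2-\eta^2}>0,\qquad\frac1k-b=\frac{\eta^3}{4(2-\eta^2)}>0.
$$
As $t\to0$,
$$
\phi(t)-t\phi'(t)=\int_0^trV(r)\phi(r)\,dr\sim\frac{\phi'(0+)\lambda t^{1+\eta}}{1+\eta}.
$$
Since $v/v'=t(1+O(t))$ and $\eta<1$, this gives $y\sim P/(1+\eta)$. Hence $R/P\to k\varrho/(1+\eta)>0$, and $R$ is positive for small $v$.

Put $w=y/b$, which lies in $[0,1]$ by Step 3, and $f=2y-y^2/b=y(2-w)$. By (A.10),
$$
DR=k\eta P-2v+4vf-2(1-w)\{P-(1-y)(2v+\xi y)\}.
$$
At a zero of $R$ we have $kP=2v+\xi f$. Substituting this eliminates the unknown eigenvalue $\lambda$ and leaves
$$
DR=\xi y\Bigl\{\eta w+2(1-w)\Bigl[\varrho+w\Bigl(\frac1k-b\Bigr)\Bigr]\Bigr\}+2v\Bigl\{(1-w)\varrho+\frac32\eta w\Bigr\}>0.
$$
At the first zero of $R$, however, one would have $DR\le0$. So $R$ has no zero in $(0,1/4)$, and the proof is complete.\hfill$\Box$

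\end{document}
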